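\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,times}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Square-Root Law for Polynomial-Time Inference\\ of Diffusion Networks with Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion networks are often sparse, contain hubs, and must be inferred from few cascades. We study how many cascades an efficient algorithm needs when no degree bound or incoherence condition is available. Cascades run in continuous time from a single source, infection times are exact, and delays have a known nonincreasing Lipschitz hazard, as in the exponential model.

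We give a polynomial-time algorithm with a guarantee for every directed network with $N$ nodes and $M$ edges. From $\poly(m_0/\gamma)\sqrt{M}\log N$ cascades, it comes within $\gamma$ of the expected recall of an observer who is told who infected whom in $m_0$ cascades, and it outputs at most $\gamma M$ false edges. On connected undirected networks of degeneracy $\kappa$ with finite delays, it reaches accuracy $0.99$ from $O(\kappa\sqrt{M}\log N)$ cascades. For exponential delays this is worst-case optimal up to a factor $O(\log^2N)$.

The square root is also a computational barrier. Unless SAT has subexponential circuits, there are directed networks on which the exact optimum of the multiple-tree objective of Gomez-Rodriguez and Sch\"olkopf, with the true edge budget and a weak enough external source, has accuracy $1-o(1)$ from $\polylog N$ cascades, while no polynomial-time algorithm can guarantee constant accuracy from $\sqrt{M}/\polylog N$ cascades.
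\end{abstract}

\section{Introduction}
\label{sec:intro}

When a story or a disease spreads through a population, it is much easier to record the time at which each individual is reached than the contact responsible. Network inference tries to recover the contacts from such records, called cascades~\citep{netinf,connie,netrate}.

\citet{multitree} argued that the case that matters is a large network observed through few cascades. They summed the likelihood over all propagation trees and showed that the resulting objective is submodular and NP-hard to maximize. In experiments that include core-periphery and hyperlink networks, they found that greedy maximization balances accuracy and running time well. Their work raises two questions. How many cascades does high accuracy require when the network has hubs? And does accuracy really conflict with running time on cascades generated by a diffusion process, as opposed to time stamps chosen by an adversary?

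\xhdr{Our approach to network inference}
We answer both questions for single-source cascades with exact infection times and a known nonincreasing Lipschitz hazard. Both answers are governed by the square root of the number $M$ of edges.

\begin{enumerate}
\item On \emph{every} directed network, a polynomial-time algorithm that sees only the times of $\poly(m_0/\gamma)\sqrt M\log N$ cascades matches, up to $\gamma$, the expected recall obtained by seeing $m_0$ propagation trees. It outputs at most $\gamma M$ false edges (Corollary~\ref{cor:trees}).

\item On every connected undirected network of degeneracy $\kappa$ with finite delays, it has accuracy $0.99$ from $O(\kappa\sqrt M\log N)$ cascades (Corollary~\ref{cor:undirected}). With exponential delays, every estimator needs $\Omega(\kappa\sqrt M/\log N)$ in the worst case (Theorem~\ref{thm:lower}). For example, the answer for connected planar networks is $\sqrt N$ up to logarithms, whereas $O(\log N)$ is known to suffice for trees.

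\item Unless SAT has subexponential circuits, polynomial-time algorithms need $\sqrt M/\polylog N$ cascades even on a family of directed networks where exact maximization of the multiple-tree objective, suitably tuned, needs only $\polylog N$ (Theorem~\ref{thm:gap}). Our algorithm matches this lower bound up to polylogarithmic factors.
\end{enumerate}

Hubs cause trouble because they can be infected almost simultaneously, which hides which of them a third node follows. We show that $M$ edges can synchronize infections only to a precision of about $1/\sqrt M$. Our algorithm compares each node's hazard with its value slightly less than this long ago. The resulting linear equations are not symmetric, but their quadratic form is nonnegative in every cascade and is bounded below on average in every network.

\xhdr{Related work}
The closest work is by \citet{trace}, who study undirected networks with exponential delays. Their First-Edge algorithm finds all edges with an endpoint of degree at most $d$ from $O(dN\log N)$ cascades with uniform sources. They also recover trees from $O(\log N)$ complete cascades, and networks of maximum degree $\Delta$ from $\poly(\Delta)\log N$. To our knowledge, First-Edge gave the best previous guarantee for general sparse networks with large hubs. It needs more cascades than there are nodes.

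Other bounds that are logarithmic in $N$ assume correlation decay~\citep{ns}, eigenvalue and incoherence conditions~\citep{daneshmand}, restricted eigenvalues~\citep{pouget} or, for Hawkes processes, weak interactions~\citep{hawkes}. We prove the eigenvalue bound that we need. The hardness results of \citet{netinf} and \citet{multitree} concern arbitrary time stamps and say nothing about recovering a network that generated the data.

Several of our tools have precedents. \citet{ms} locate hubs using differences over short time windows. They also show, for networks with a constant number of hubs, that at most about $\sqrt N$ neighbors precede a hub. Lemma~\ref{lem:sqrt} is a version of that observation for arbitrary networks. Our linear program is a Dantzig selector~\citep{dantzig} with instruments, as in \citet{gautier}. \citet{zwj} derived a gap for ill-conditioned sparse regression from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and \citet{kumar} used codes to make partial recovery of an NP witness hard.

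Section~\ref{sec:formulation} sets up the model, Section~\ref{sec:proposed} presents and analyzes the algorithm, and Section~\ref{sec:evaluation} proves the two lower bounds. Section~\ref{sec:conclusions} lists what remains open.

\section{Problem formulation}
\label{sec:formulation}

We describe the observations and the process behind them, and then the measure of success.

\xhdr{Data}
The unknown network $G=(V,E)$ is directed and has no loops. It has $N\ge2$ nodes and $M\ge1$ edges. Node $v$ has parent set $S_v$ and in-degree $d_v=|S_v|$. We observe $m$ independent cascades, each a vector $(t_v)_{v\in V}$ of infection times in $[0,\infty]$. We call $G$ undirected if $E$ is symmetric, and we then call a pair of opposite edges a \emph{link}.

\xhdr{Pairwise transmission likelihood}
Fix a known hazard $h:(0,\infty)\to(0,1]$ that is nonincreasing and $L$-Lipschitz, with the time unit chosen so that $h(0+)=1$. Put $h(s)=0$ for $s\le0$. Each edge has an unknown rate $\alpha_{uv}\in[\alpha_{\min},1]$, where $\alpha_{\min}>0$ is known, and $\alpha_{uv}=0$ for non-edges. In each cascade the edges draw independent delays $\xi_{uv}\in(0,\infty]$ with
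\[
\Pb(\xi_{uv}>s)=\exp\Big(-\alpha_{uv}\int_0^s h\Big).
\]
In particular $\Pb(\xi_{uv}\le s)\le s$. After rescaling time, this covers edges that transmit with any fixed probability $\beta\in(0,1]$ after an exponential delay, or after a power-law delay with density proportional to $(1+s)^{-1-a}$, $a>0$. Indeed, these survival functions are mixtures of exponentials and hence log-convex. The Rayleigh model is not covered. Constants $c,C,C_0,\dots$ depend only on $h$ and $\alpha_{\min}$.

\xhdr{Cascades and propagation trees}
A source is drawn from an arbitrary unknown distribution, independently of the delays. The time $t_v$ is the length of the shortest path from the source to $v$, and the shortest paths form the \emph{propagation tree}. Finite times are almost surely distinct. As in \citet{netrate}, a node $v$ that is still uninfected at time $t$ is infected with intensity
\begin{equation}\label{eq:intensity}
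\lambda_v(t)=\sum_u\alpha_{uv}x_u(t),\qquad x_u(t)=h(t-t_u).
\end{equation}
The \emph{exposure} of $v$ to $u$ is $p_{uv}=\Pb(t_u<t_v)$.

\xhdr{Network parameters}
In the simple undirected graph underlying $G$, let $\deg$ denote degree and $\Delta$ the maximum degree, and put
\[
W=\max_v\sum_{u\text{ adjacent to }v}\deg(u)\ \le\ \min(2M,\Delta^2).
\]
We prove our upper bounds with $W$ in place of $M$. The adjacency matrix $A$ of $G$ has operator norm $\|A\|\le\sqrt W$. This is because $A$ is entrywise at most the undirected adjacency matrix, whose square has row sums at most $W$.

The \emph{degeneracy} $\kappa$ is the largest minimum degree of a subgraph. Any $j$ nodes span at most $\kappa j$ links, and $\kappa^2\le W$. Planar networks have bounded degeneracy, as do preferential attachment networks with a fixed number of links per new node.

\xhdr{Network inference problem}
We seek an edge set $\hat E$ of high \emph{accuracy}, as defined by \citet{multitree}:
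\[
\acc(\hat E)=1-\frac{|\hat E\,\triangle\,E|}{|\hat E|+M}=\frac{2|\hat E\cap E|}{|\hat E|+M}.
\]
The \emph{recall} is $|\hat E\cap E|/M$.

\section{Proposed algorithm}
\label{sec:proposed}

Let $K_v$ be the number of parents of $v$ that are infected before $v$. By the product formula of \citet{multitree}, the number of trees that could explain a cascade is the product of the $K_v$ over infected nodes other than the source. Our starting point is that each factor has mean $O(\sqrt W)$, however large the degrees are.

\begin{lemma}\label{lem:sqrt}
Fix the source. Let $U\subseteq S_v$ and $D=\max(1,\sum_{u\in U}d_u)$. Then
\[
\E\,|\{u\in U:t_u<t_v\}|\le C_0\sqrt D .
\]
In particular $\E K_v\le H:=C_0\sqrt W$. Moreover, for every $\tau>0$, node $v$ is infected through an edge of delay at most $\tau$ with probability at most $\tau H$.
\end{lemma}

\begin{proof}
We may assume that $v$ is not the source. Let $K$ be the count in the statement. Let $\sigma_1\le\sigma_2\le\cdots$ be the infection times of $U$ in $G-v$, using the same delays. The cascades in $G$ and $G-v$ agree before $t_v$.

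In $G-v$, nodes of $U$ are infected with total intensity at most $D$. So, with $x=j/(2eD)$,
\[
\Pb(\sigma_j<\infty,\ \sigma_{2j}\le\sigma_j+x)\le (Dx)^j/j!\le2^{-j}.
\]
If $K\ge2j$ and $\sigma_{2j}>\sigma_j+x$, then the edges to $v$ from the first $j$ infected nodes of $U$ all have delay above $x$. These delays are independent of the cascade in $G-v$, so this has probability at most $\exp(-cj\min(x,1))$. Hence
\[
\E K\le1+2\sum_{j\ge1}\Pb(K\ge 2j)\le1+2\sum_{j\ge1}\big(2^{-j}+e^{-cj}+e^{-cj^2/(2eD)}\big)\le C_0\sqrt D.
\]

Finally, the event $t_u<t_v$ is unchanged when the edge $(u,v)$ is deleted, so it is independent of $\xi_{uv}$. Thus $\sum_{u\in S_v}\Pb(t_u<t_v,\ \xi_{uv}\le\tau)\le\tau\E K_v$.
\end{proof}

\xhdr{Differenced estimating equations}
Fix a node $v$ and a window length $\tau$. Vectors and matrices are indexed by $V\setminus\{v\}$. Define
\[
z_u(t)=x_u(t)-x_u(t-\tau).
\]
This depends only on the cascade before time $t$. Since $h$ is nonincreasing on $(0,\infty)$, we have $|z_u|\le1$ and $\int|z_u|\le2\tau$. Writing $\hat\E$ for the average over the observed cascades, put
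\[
y_u=\frac1\tau\hat\E\big[z_u(t_v)\one\{t_v<\infty\}\big],\quad
Q_{uw}=\frac1\tau\hat\E\int_0^{t_v}\!z_ux_w\,dt,\quad
\hat\Gamma_{uw}=\frac1\tau\hat\E\int_0^{t_v}\!z_uz_w\,dt,
\]
and $\Gamma=\E\hat\Gamma$. By Eq.~\eqref{eq:intensity}, $y-Q\alpha_{\cdot v}$ has mean zero. Algorithm~\ref{alg:main} finds the vector of least $\ell_1$ norm that nearly solves these equations.

\begin{algorithm}[t]
\caption{Network inference from differenced hazards}\label{alg:main}
\begin{algorithmic}
\REQUIRE $m$ cascades; $d,k\ge1$; $\eta,p\in(0,1]$
\STATE $\tau\leftarrow100\,d\log N/(m\eta^2)$
\FORALL{$v\in V$}
\STATE $\hat\alpha_{\cdot v}\leftarrow\arg\min\{\|\theta\|_1:\theta\in[0,1]^{N-1},\ \|Q\theta-y\|_\infty\le\eta\}$, or $0$ if infeasible
\STATE $\hat S_v\leftarrow\{u:\hat\alpha_{uv}\ge\alpha_{\min}/2\text{ and }\hat\E\one\{t_u<t_v\}\ge p/2\}$
\STATE if $|\hat S_v|>2k$ then $\hat S_v\leftarrow\emptyset$
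\ENDFOR
\RETURN $\hat E=\{(u,v):u\in\hat S_v\}$
\end{algorithmic}
\end{algorithm}

The algorithm solves $N$ linear programs and evaluates $O(mN^3)$ one-dimensional integrals of products of shifts of $h$. We count evaluations of $h$ and of these integrals as elementary operations. The proof below allows the entries of $Q$ and $y$ to be rounded with error $\eta/(2N)$, so the running time is polynomial.

The first reason to take differences is the following deterministic inequality.

\begin{lemma}\label{lem:path}
For every vector $\delta$, we have $\delta^\top Q\delta\ge\frac12\delta^\top\hat\Gamma\delta$.
\end{lemma}

\begin{proof}
In one cascade let $g=\sum_u\delta_ux_u$, which vanishes for $t\le0$. The identity $(a-b)a=\frac12(a-b)^2+\frac12(a^2-b^2)$ gives
\[
\int_0^T\big(g(t)-g(t-\tau)\big)g(t)\,dt=\frac12\int_0^T\big(g(t)-g(t-\tau)\big)^2dt+\frac12\int_{T-\tau}^Tg(t)^2dt .
\]
Drop the last term, let $T\uparrow t_v$, and average over cascades.
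\end{proof}

The second reason is that, over a short window, a node's infection has randomness of its own that other nodes cannot cancel.

\begin{lemma}\label{lem:window}
If $\tau d_v\le1/4$ and $\tau\sqrt W\le1/4$, then for every vector $\delta$,
\[
\sum_up_{uv}\delta_u^2\le4\,\delta^\top\Gamma\delta+C\tau\big(\sqrt W\|\delta\|_2^2+\|\delta\|_1^2\big).
\]
\end{lemma}

\begin{proof}
Both $p_{uv}$ and $\Gamma$ are linear in the source distribution, so we fix the source $o$. The case $o=v$ is trivial. Otherwise let $t'_u\ge t_u$ be the infection times in $G-v$, and set
\[
F_s=\sum_u\delta_u\one\{s<t_u'\le s+\tau\},\qquad
J=\frac1\tau\int_{-\tau}^\infty\E\big[\one\{t_v>s\}F_s^2\big]\,ds .
\]

\emph{Step 1: reduction to $J$.}
Write $z_u(t)=\one\{t_u<t\le t_u+\tau\}+e_u(t)$. Then $|e_u|\le L\tau$ and $\int|e_u|\le\tau$, so $\int(\sum_u\delta_ue_u)^2\le L\tau^2\|\delta\|_1^2$. For almost every $t<t_v$, the indicator part of $\sum_u\delta_uz_u(t)$ equals $F_{t-\tau}$.

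Condition on the delays of $G-v$, which determine $F_s$. The time $t_v=\min_{u\in S_v}(t'_u+\xi_{uv})$ then has hazard at most $d_v$. Hence
\[
\E[\one\{t_v>s+\tau\}F_s^2]\ge e^{-\tau d_v}\E[\one\{t_v>s\}F_s^2]\ge\tfrac12\E[\one\{t_v>s\}F_s^2].
\]
Using $(a+b)^2\ge a^2/2-b^2$, we obtain
\begin{equation}\label{eq:step1}
\delta^\top\Gamma\delta\ge J/4-L\tau\|\delta\|_1^2 .
\end{equation}

\emph{Step 2: one window.}
Let $R=\sum_{j\ge1}(\tau A)^j$, so that $\|R\|\le2\tau\sqrt W$. By a union bound over paths, the distance from $u$ to $w\ne u$ is at most $\tau$ with probability at most $R_{uw}$.

Fix $s\ge0$ and condition on the history up to time $s$, on the event $t_v>s$. Write $\E_s$ for the conditional expectation and $I$ for the infected set. For $u\notin I\cup\{v\}$ define
\[
\theta_u=\min_{w\in I\cap S_u}(t_w+\xi_{wu}),\qquad
Y_u=\one\{\theta_u\le s+\tau\},\qquad
X_u=\one\{t'_u\le s+\tau\}.
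\]
For $u\in I$ put $X_u=Y_u=0$. Let $q_u=\E_sY_u$. Then $F_s=\sum_u\delta_uX_u$, $X_u\ge Y_u$ and $q_u\le\tau|I\cap S_u|$.

Conditionally, the $\theta_u$ are independent of one another and of the delays between uninfected nodes, and those delays keep their original law. For $w\notin I\cup\{v\}$, the time $t'_w$ is the minimum over $u$ of $\theta_u$ plus the distance from $u$ to $w$ in $G-I-v$.

For distinct $u,w\notin I\cup\{v\}$, let $X_w^{(u)}$ be $X_w$ recomputed with $\theta_u=\infty$. It is independent of $Y_u$. The difference $X_w-X_w^{(u)}$ lies in $\{0,1\}$, and it equals $1$ only if $Y_u=1$ and the distance from $u$ to $w$ in $G-I-v$ is at most $\tau$. Therefore
\[
0\le\Cov_s(X_w,Y_u)\le q_uR_{uw},\qquad\Cov_s(X_u,Y_u)=q_u(1-\E_sX_u).
\]
Let $Z=\sum_u\delta_u(Y_u-q_u)$. Since $F_s^2\ge2F_sZ-Z^2$ and $\E_sZ^2\le\sum_u\delta_u^2q_u$,
\begin{equation}\label{eq:step2}
\E_sF_s^2\ge\sum_u\delta_u^2\,q_u(1-2\E_sX_u)-2\sum_uq_u|\delta_u|\,(R|\delta|)_u ,
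\end{equation}
where $|\delta|$ is the vector of absolute values.

\emph{Step 3: integration over windows.}
For $u\ne o$, write $\langle\,\cdot\,\rangle=\frac1\tau\int_0^\infty\E[\one\{t_v>s\}\,\cdot\,]\,ds$. On $t_v>s$, the event $X_u=1$ forces $s<t_u\le s+\tau$, which confines $s$ to an interval of length $\tau$. It also forces $|I\cap S_u|\le K_u$. Hence
\[
\langle q_u\rangle=\langle Y_u\rangle\le1,\qquad
\langle q_u\E_sX_u\rangle=\langle q_uX_u\rangle\le\tau\E K_u\le\tau H.
\]
Suppose that $t_u<t_v$ and that the edge infecting $u$ has delay above $\tau$. Then every $s\in[t_u-\tau,t_u)$ satisfies $s>0$, $t_v>s$ and $Y_u=1$. By Lemma~\ref{lem:sqrt}, $\langle q_u\rangle\ge p_{uv}-\tau H$.

The source is accounted for by the windows with $-\tau<s<0$. For these, $F_s=\delta_o+\sum_{w\ne o}\delta_w\one\{t'_w\le s+\tau\}$. From $F_s^2\ge2\delta_oF_s-\delta_o^2$ we get $\E F_s^2\ge\delta_o^2-2|\delta_o|(R|\delta|)_o$. Add this to the integral of Eq.~\eqref{eq:step2}, using $p_{ov}=1$ and $q_o=0$:
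\[
J\ge\sum_up_{uv}\delta_u^2-\big(3\tau H+2\|R\|\big)\|\delta\|_2^2 .
\]
Together with Eq.~\eqref{eq:step1}, this proves the lemma.
\end{proof}

\xhdr{Recovering transmission rates}
We can now bound the error at every node of moderate in-degree, whatever the degrees of its parents and of the other nodes.

\begin{theorem}\label{thm:rates}
If $m\ge400\,\eta^{-3}d(d+\sqrt W)\log N$, then with probability at least $1-1/N$, every node $v$ with $d_v\le d$ satisfies
\[
\sum_up_{uv}(\hat\alpha_{uv}-\alpha_{uv})^2\le C_1\eta\,d_v .
\]
\end{theorem}

\begin{proof}
The choice of $\tau$ gives $\tau(d+\sqrt W)\le\eta/4$. Fix $v$ with $d_v\le d$. The quantity $m\tau(y-Q\alpha_{\cdot v})_u$ is a sum of $m$ independent copies of
\[
z_u(t_v)\one\{t_v<\infty\}-\int_0^{t_v}z_u\lambda_v\,dt .
\]
This is the integral of the predictable process $z_u$ against the compensated counting process of $v$. It therefore has mean zero and variance $\E\int_0^{t_v}z_u^2\lambda_v\,dt\le2d\tau$. Its absolute value is at most $1+2d\tau\le3$. By Bernstein's inequality,
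\[
\Pb\big(|(y-Q\alpha_{\cdot v})_u|>\eta/2\big)\le2\exp\big(-m\tau\eta^2/(20d)\big)=2N^{-5}.
\]
Each $\hat\Gamma_{uw}$ is an average of independent variables in $[-2,2]$. By Hoeffding's inequality, it differs from $\Gamma_{uw}$ by more than $\eta/d$ with probability at most $2\exp(-m\eta^2/(8d^2))\le2N^{-50}$. With probability at least $1-1/N$, none of these deviations occurs for any $u,w$ and any such $v$.

On that event $\alpha_{\cdot v}$ is feasible, even after rounding. Hence $\delta=\hat\alpha_{\cdot v}-\alpha_{\cdot v}$ satisfies
\[
\|\delta\|_2^2\le\|\delta\|_1\le2d_v,\qquad\|Q\delta\|_\infty\le2\eta .
\]
By Lemma~\ref{lem:path},
\[
\delta^\top\Gamma\delta\le2\,\delta^\top Q\delta+(\eta/d)\|\delta\|_1^2\le12\eta d_v .
\]
Also $\tau(\sqrt W\|\delta\|_2^2+\|\delta\|_1^2)\le\eta d_v$. Lemma~\ref{lem:window} completes the proof.
\end{proof}

\xhdr{Recovering edges}
Call an edge $(u,v)$ \emph{$(k,p)$-visible} if $d_v\le k$ and $p_{uv}\ge p$.

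\begin{theorem}\label{thm:edges}
Let $k\ge1$ and $p,\gamma\in(0,1]$, and suppose that
\[
m\ge C\gamma^{-5}p^{-3}\,k(k+\sqrt W)\log N .
\]
Run Algorithm~\ref{alg:main} with $d=4k/\gamma$ and $\eta=\gamma p\alpha_{\min}^2/(32C_1)$, where we take $C_1\ge1$. With probability at least $1-2/N$, the number of false edges plus the number of missed $(k,p)$-visible edges is at most $\gamma M$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rates} applies. By Chernoff bounds, with probability at least $1-1/N$, the exposure test accepts every pair with $p_{uv}\ge p$ and rejects every pair with $p_{uv}<p/4$.

Let $d_v\le d$, and consider $\hat S_v$ before the size test. Each false member, and each missing parent with $p_{uv}\ge p$, contributes at least $p\alpha_{\min}^2/16$ to the sum in Theorem~\ref{thm:rates}. So there are at most $\gamma d_v/2$ such errors. If $d_v\le k$, the list has at most $2k$ members and is kept. If $d_v>k$, discarding it loses no visible edge. These nodes thus cause at most $\gamma M/2$ errors in total.

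At most $M/d$ nodes have $d_v>d$. They have no visible in-edges, and together they output at most $2kM/d=\gamma M/2$ edges.
\end{proof}

An observer who sees the propagation trees of a few cascades finds few edges that are not visible. This gives a guarantee with no condition on the network. Let $\rho(m_0)$ be the expected fraction of $E$ contained in the union of $m_0$ independent propagation trees.

\begin{corollary}\label{cor:trees}
Let $G$ be any directed network, with any source distribution. Given $m_0\ge1$, $\gamma\in(0,1]$ and
\[
m\ge C\gamma^{-10}m_0^5\sqrt W\log N
\]
cascades, Algorithm~\ref{alg:main} has recall at least $\rho(m_0)-\gamma$ and outputs at most $\gamma M$ false edges, with probability at least $1-2/N$.
\end{corollary}

\begin{proof}
Take $k=3m_0/\gamma$ and $p=\gamma/(3m_0)$. A tree contains $(u,v)$ only if $t_u<t_v$. So in expectation the $m_0$ trees contain at most $m_0pM=\gamma M/3$ edges of exposure below $p$. Each tree has at most one edge into each node, so together they contain at most $m_0M/k=\gamma M/3$ edges into nodes of in-degree above $k$. Hence at least $(\rho(m_0)-2\gamma/3)M$ edges are visible. Apply Theorem~\ref{thm:edges} with $\gamma/3$.
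\end{proof}

In an undirected network it is enough to find each link in one direction.

\begin{corollary}\label{cor:undirected}
Let $G$ be undirected with degeneracy $\kappa$, and suppose that every node is infected with probability at least $2p$. Given $\kappa$, $p$, $\gamma\in(0,1]$ and
\[
m\ge C\gamma^{-9}p^{-7}\,\kappa\sqrt W\log N
\]
cascades, the symmetrized output of Algorithm~\ref{alg:main} has accuracy at least $1-\gamma$ with probability at least $1-2/N$. If $G$ is connected and delays are almost surely finite, one can take $p=1/2$ for every source distribution.
\end{corollary}

\begin{proof}
Put $\gamma'=\gamma/6$, $b=\kappa/\gamma'$ and $k=C_0^2b/(p^2\gamma')$, where we take $C_0\ge1$ so that $k\ge b$. We count the links that are $(k,p)$-visible in neither direction.

At most $M/b$ nodes have degree above $b$, and they span at most $\gamma'M$ links. Any other link $\{u,v\}$ has an endpoint $u$ with $d_u\le b$. If it is visible in neither direction, then $p_{vu}<p$. Since $p_{uv}+p_{vu}\ge2p$, we get $p_{uv}\ge p$, and therefore $d_v>k$.

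For each $v$ with $d_v>k$, let $U$ be the set of such neighbors $u$. Lemma~\ref{lem:sqrt} gives $p|U|\le C_0\sqrt{b|U|}$, so $|U|\le C_0^2b/p^2=\gamma'k$. There are at most $M/k$ such nodes $v$, which gives at most $\gamma'M$ further links.

By Theorem~\ref{thm:edges} with $\gamma'$, at most $3\gamma'M$ links are wrong after symmetrization. Thus $|\hat E\triangle E|\le\gamma M$. The bound on $m$ follows from $\kappa\le\sqrt W$.
\end{proof}

\section{Theoretical evaluation}
\label{sec:evaluation}

We compare Algorithm~\ref{alg:main} first with all estimators, and then with all polynomial-time algorithms on networks that are statistically easy. Throughout this section the source is uniform and all rates equal $1$.

\subsection{Accuracy vs.\ number of cascades}

\xhdr{Setup}
Let $1\le k\le D$ be integers. Take $k$ pairs of \emph{hubs}, $D$ \emph{relays} and $D$ \emph{followers}. Link every relay to every hub. Link each follower $v$ to one hub of each pair $i$, chosen by an independent fair bit $\sigma_{vi}$. The network is connected, with $N=2k+2D$, $M=6kD$ and $\kappa\le2k$. It is planar when $k=1$.

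\begin{theorem}\label{thm:lower}
Let the delays be exponential, that is, $h=1$ on $(0,\infty)$. If $m\le ck\sqrt M/\log N$, then every estimator has expected accuracy at most $0.9$ on this random network.
\end{theorem}

\begin{proof}
We use the hypercube method of \citet{assouad}, after two preliminary estimates.

\emph{Step 1: hubs are synchronized.}
Let $\Theta$ be the time from the first to the last infection of a hub, and let $\omega=\sqrt{D/k}\ge1$. For $j=1,\dots,2k-1$ in turn, wait until at least $\lceil j\omega/4\rceil$ relays are infected, and then until at least $j+1$ hubs are.

If we wait for the $z$-th relay in phase $j$, then $z\le j\omega$ and $z-1<D/2$. That wait has rate at least $jD/2\ge zD/(2\omega)$. A wait for the $(j+1)$-th hub has rate at least $(2k-j)j\omega/4$. By Minkowski's inequality,
\begin{equation}\label{eq:theta}
(\E\Theta^2)^{1/2}\le\sqrt2\Big(\sum_{z=1}^D\frac{2\omega}{zD}+\sum_{j=1}^{2k-1}\frac4{\omega j(2k-j)}\Big)\le\frac{C\log N}{\sqrt{kD}} .
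\end{equation}
The same bound holds after deleting a follower other than the source.

\emph{Step 2: relays keep up with followers.}
Let $n_F(t)$ and $n_R(t)$ count infected followers and relays, and let $\Xi=\sup_tn_F(t)/(n_R(t)+1)$. While $n_R<D/2$, each new infection of a non-hub hits a relay with conditional probability at least $1/3$. Once $n_R\ge D/2$, the ratio is at most $2$. So $\Xi$ is stochastically dominated by $2+\sup_j(g_1+\dots+g_j)/j$, where the $g_i$ are independent geometric variables of mean $2$. Doob's inequality for the reverse martingale of averages gives $\E\Xi^2\le C$.

\emph{Step 3: a typical bit is nearly hidden.}
Let $P_\sigma$ be the law of one cascade. Define another Markov chain $P_\sigma^{vi}$ by two changes. Pair $i$ contributes rate $1$ to $v$ once either of its hubs is infected, and an infected $v$ contributes rate $1$ to both hubs of the pair. This law does not depend on $\sigma_{vi}$.

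Let $u$ be the neighbor of $v$ in pair $i$, and $u'$ the other hub. The two chains have different rates in only two situations:
\begin{itemize}
\item[(A)] $u'$ is infected while $u$ and $v$ are not, and $\lambda_v$ is raised by $1$;
\item[(B)] $v$ is infected while $u'$ is not, and $\lambda_{u'}$ is raised by $1$.
\end{itemize}
Raising a rate from $\lambda$ to $\lambda+1$ costs relative entropy $\lambda\log\frac\lambda{\lambda+1}+1\le\frac1{\lambda+1}$ per unit time. Hence
\[
\mathrm{KL}(P_\sigma\|P^{vi}_\sigma)\le\E_\sigma\int_0^\infty\Big(\frac{\one\{\mathrm A\}}{\lambda_v+1}+\frac{\one\{\mathrm B\}}{\lambda_{u'}+1}\Big)dt .
\]
We average over $\sigma$ and sum over $(v,i)$.

For (A), fix $v$, which we may assume is not the source. Before $t_v$ the cascade agrees with the cascade in $G-v$, and the latter is independent of the bits of $v$. Suppose that in $G-v$, at time $t$, exactly $j$ pairs have one infected hub. The number $b$ of these pairs in which the infected hub is the neighbor of $v$ is binomial with parameters $(j,1/2)$. The sum over $i$ of the integrand is at most $j/(b+1)$. This has mean at most $2$, and it vanishes outside the interval in which hubs are being infected. By Eq.~\eqref{eq:theta}, the terms (A) total at most $CD\log N/\sqrt{kD}$.

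For (B), the time before the first hub infection contributes at most $1$. Indeed, it matters only if the source is a follower, and then $k$ terms are present for mean time $1/k$. Afterwards each hub contributes at most $\Xi\Theta$. By Cauchy--Schwarz, the terms (B) total at most $1+Ck\log N/\sqrt{kD}$.

The average relative entropy over $\sigma$ and the $kD$ pairs $(v,i)$ is therefore
\[
\bar K\le C\log N/(k\sqrt{kD}).
\]
Let $\bar T$ be the average total variation distance between the laws of $m$ cascades before and after one bit is flipped. The triangle inequality through $P_\sigma^{vi}$, Pinsker's inequality and Jensen's inequality give $\bar T\le\sqrt{2m\bar K}$. This is at most $1/5$ if $c$ is small.

\emph{Step 4: accuracy.}
Let $x\le4kD$ be the number of ordered pairs consisting of a follower and a hub on which $\hat E$ errs. Flipping a bit changes the status of four such pairs, so $\E x\ge2kD(1-\bar T)$. Since $|\hat E|\le M+|\hat E\triangle E|$,
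\[
1-\acc(\hat E)\ge\frac x{2M+x}\ge\frac x{16kD}.
\]
The right side has mean at least $1/10$.
\end{proof}

\subsection{Accuracy vs.\ running time}

Let $f$ be the density of the finite part of a delay. It is positive and nonincreasing, and $\Pb(\xi\le s)\ge c_0s$ for $s\le1$. The multiple-tree objective of \citet{multitree}, with external source weight $\varepsilon$, is
\begin{equation}\label{eq:objective}
F(E')=\sum_{\text{cascades}}\ \sum_{v:\,t_v<\infty}\log\Big(1+\varepsilon^{-1}\!\!\sum_{(u,v)\in E':\,t_u<t_v}\!\!f(t_v-t_u)\Big).
\end{equation}
We say that SAT has \emph{subexponential circuits} if, for every $\nu>0$, formulas of length $l$ can be decided by circuits of size $2^{O(l^\nu)}$. Below, polynomial time means polynomial in $N$ and $m$, with infection times read bit by bit.

\begin{theorem}\label{thm:gap}
Suppose that SAT does not have subexponential circuits. Then there are families $\mathcal G_n$ of directed acyclic networks, and numbers $\Lambda=(\log N)^{O(1)}$, with the following properties. All members of $\mathcal G_n$ have the same $N$ and $M$, where $N\to\infty$ and $M\le\Lambda N$.
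\begin{enumerate}
\item[(i)] From $m\ge\Lambda^4$ cascades, with probability $1-o(1)$, every maximizer of Eq.~\eqref{eq:objective} over $|E'|\le M$ has accuracy $1-o(1)$, for all $\varepsilon$ below a positive threshold that depends on the data.
\item[(ii)] For every fixed $\gamma>0$, no randomized polynomial-time algorithm given $m\le\sqrt M/\Lambda^3$ cascades has expected accuracy at least $\gamma$ on every member of $\mathcal G_n$ for all large $n$.
\item[(iii)] From $\Lambda^{O(1)}\sqrt M$ cascades, Algorithm~\ref{alg:main} has accuracy $1-o(1)$ with probability $1-o(1)$.
\end{enumerate}
Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same holds with $\Lambda\le N^\nu$, for any fixed $\nu>0$.
\end{theorem}

The proof occupies the rest of this section. The parents of each follower will encode the solution of a formula, while its infection times reveal little more than the formula itself. We use two published results.

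\begin{itemize}
\item Given a set $Y\subseteq\mathbb F_q^2$, all polynomials of degree below $n$ whose graphs contain more than $\sqrt{n|Y|}$ points of $Y$ can be listed in time polynomial in $n$ and $q$~\citep{gs}.
\item A randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable ones, and sends a satisfiable formula of length $l$ to a uniquely satisfiable one with probability $\Omega(1/l)$~\citep{vv}.
\end{itemize}

\xhdr{Encoding solutions as parent sets}
Let strings $\varphi\in\{0,1\}^n$ encode formulas, with padding allowed. A \emph{witness} is a satisfying assignment $w\in\{0,1\}^n$ whose unused coordinates are zero. Let $\mathcal U_n$ be the set of formulas with exactly one witness. Let $q\in[n^2,2n^2)$ be a power of two, and put $P_w(x)=\sum_iw_ix^{i-1}$ over $\mathbb F_q$.

Fix a circuit of size $\poly(n)$ and fan-in at most two, with input $(\varphi,w)$, in which every input wire feeds a gate. One gate decides whether $w$ is a witness. Further, distinct gates output the bits of $P_w(x)$ for all $x\in\mathbb F_q$. Introduce the following \emph{variables}:
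\begin{itemize}
\item one for each input wire, with values $0$ and $1$;
\item one for each gate, whose values are the rows of its truth table, keeping only accepting rows for the deciding gate;
\item $r$ copies of a \emph{code variable} for each $x\in\mathbb F_q$, with values in $\mathbb F_q$, describing the wires that carry $P_w(x)$.
\end{itemize}
Each value of a variable asserts bits on some wires, and each variable shares a wire with another variable. Let $d$ be the number of variables. Choose $r=\poly(n)$ so that the code variables make up at least a fraction $1-1/n$ of them.

A \emph{hub} is a pair consisting of a variable and one of its values. We define an indexed family of sets of hubs, called \emph{channels}:
\begin{enumerate}
\item for each variable, all of its hubs;
\item for each ordered pair $(j,j')$ of distinct variables and each wire they share, the hubs of $j$ asserting $1$ on that wire together with the hubs of $j'$ asserting $0$;
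\item for each bit of $\varphi$ and each of its two values, the corresponding single hub.
\end{enumerate}
A channel is \emph{active} for $\varphi$ unless it is of the third kind and disagrees with $\varphi$. Thus activity can be read from $\varphi$ without knowing a witness.

For $\varphi\in\mathcal U_n$, let $S(\varphi)$ be the set of $d$ hubs describing the computation on $\varphi$ and its witness. It has exactly one hub in each active channel, and none in the other channels.

\begin{lemma}\label{lem:cover}
Let $\varphi\in\mathcal U_n$, and let $P$ be a set of at most $d$ hubs and channels. If every active channel belongs to $P$ or contains a hub of $P$, then $P=S(\varphi)$.
\end{lemma}

\begin{proof}
The $d$ channels of the first kind are disjoint. So $P$ has exactly one element for each variable, either its channel or one of its hubs, and nothing else.

If two variables share a wire, the two corresponding channels of the second kind are disjoint and are not in $P$. Both variables must therefore be represented by hubs, one in each of these channels. This means that the two hubs agree on the wire. Hence $P$ describes an accepting computation. The channels of the third kind force its formula to be $\varphi$, whose witness is unique.
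\end{proof}

\xhdr{The networks}
Let $B\ge n$ be a power of two and let $\ell=\log_2B$. Give each channel $e$ its own $B^2$ \emph{entry} nodes, a \emph{root}, and $\ell$ layers of $B$ nodes. Include all edges from the entries to the root, from the root to the first layer, from each layer to the next, and from the last layer to the hubs of $e$. Roots and layer nodes are called \emph{inner} nodes. Let $M_0$ be the number of edges so far.

Add $T=nM_0$ \emph{followers} $v_1,\dots,v_T$, where $v_i$ has parent set $S(\varphi_i)$ and no children. The family $\mathcal G_n$ consists of these networks for all $\varphi_1,\dots,\varphi_T\in\mathcal U_n$. Thus $M=M_0+Td$.

Put $\Lambda=(n\log B)^{c_1}$ for a large absolute constant $c_1$. Then $N$ and $M$ lie in $[B^2,\Lambda B^2]$, we have $d\le\Lambda$, and there are at most $\Lambda B$ inner nodes and hubs. For the first version of the theorem, take $B=2^{\lceil n^\nu\rceil}$ with $\nu>0$ small. For the second, take $B$ to be the least power of two above a sufficiently large fixed power of $n$. In both cases $\Lambda$ has the stated size, and $B\ge\Lambda^2$ for large $n$.

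\begin{lemma}\label{lem:sync}
For large $n$, the distance from the root of a channel to a given hub of that channel is at most $\Lambda/B$ with probability at least $1-1/B$.
\end{lemma}

\begin{proof}
Let $\pi=64\log B/B$. Call an edge fast if its delay is at most $\pi/c_0$, which has probability at least $\pi$. Regard the root as layer zero. Suppose that fast paths reach at least $j$ nodes of a layer, where $1\le j\le B/8$. The number they reach in the next layer dominates a binomial variable of mean
\[
B(1-e^{-\pi j})\ge\tfrac12\min(64j\log B,\,B)\ge\max(4j,\,32\log B).
\]
By a Chernoff bound, it is at least $2j$ except with probability $B^{-4}$. So at least $B/8$ nodes of the last layer are reached, except with probability $\ell B^{-4}$. The hub then has a fast edge from one of them except with probability $B^{-8}$. The resulting path has length at most $(\ell+1)\pi/c_0\le\Lambda/B$.
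\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Say that a set $P$ \emph{explains} an infection of $v$ if some node of $P$ is infected before $v$. Fix a follower $v_i$ and a set $P\ne S(\varphi_i)$ of at most $d$ other nodes. Delete the followers from $P$, replace its entry and inner nodes by their channels, and apply Lemma~\ref{lem:cover}. We find an active channel $e$ none of whose entries, inner nodes or hubs lies in $P$. Let $u$ be the parent of $v_i$ in $e$.

Consider a cascade with the following properties:
\begin{itemize}
\item it starts at an entry of $e$ and reaches the root, which has probability at least $c_0/\Lambda$;
\item $u$ is infected within time $\Lambda/B\le1/d$ of the root, which has probability at least $1/2$;
\item $\xi_{uv_i}\le1/d$, which has probability at least $c_0/d$;
\item every edge from a hub of $e$ to a follower in $P$ has delay above $2/d$. There are at most $d$ such edges, so this has probability at least $e^{-2}$.
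\end{itemize}
These requirements concern disjoint sets of delays, so they hold together with probability at least $c/\Lambda^2$. In such a cascade $v_i$ is infected, is not the source, and is not explained by $P$. There are at most $N^{d+1}$ pairs $(v_i,P)$, and $(d+1)\log N=o(\Lambda^2)$. So with probability $1-o(1)$, every pair has such a cascade among the first $\Lambda^4$.

For fixed data, $F(E')$ equals $\log(1/\varepsilon)$ times the number of infections explained by the parent sets in $E'$, plus a term that stays bounded as $\varepsilon\to0$. The true network explains every infection other than those of the sources. Hence so does every maximizer, once $\varepsilon$ is small enough.

A maximizer therefore gives each follower either its true parent set or more than $d$ parents. The budget allows the second option for at most $M_0$ followers. The accuracy is thus at least $(T-M_0)d/(Td+M_0)\ge1-2/n$.
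\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Suppose that an algorithm $\mathcal A$ has expected accuracy at least $\gamma$ on all of $\mathcal G_n$, for all large $n$. Note that $m\le\sqrt M/\Lambda^3\le B/\Lambda^2$. Let $\mu$ be any distribution on $\mathcal U_n$. Draw $\varphi_1,\dots,\varphi_T$ independently from $\mu$, and run $\mathcal A$ on cascades from the resulting network.

\emph{Step 1: accuracy yields witnesses.}
For $i\le T$ and $j\le r$, let $Y_{ij}\subseteq\mathbb F_q^2$ contain $(x,y)$ if $\mathcal A$ outputs the edge to $v_i$ from the hub that gives value $y$ to the $j$-th code variable of $x$. Let $g_{ij}\le q$ count the true edges among these.

With probability at least $\gamma/2$, the accuracy is at least $\gamma/2$. In that case $|\hat E\cap E|\ge\frac\gamma4(|\hat E|+M)$. All but $2M/n$ true edges go from code hubs to followers, so for large $n$,
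\[
\sum_{i,j}g_{ij}\ge\frac\gamma8\sum_{i,j}(|Y_{ij}|+q).
\]
Call $(i,j)$ good if $g_{ij}\ge\frac\gamma{16}(|Y_{ij}|+q)$. Good pairs contribute at least $\gamma Trq/16$ to the left side, so at least a fraction $\gamma/16$ of all pairs are good. For a good pair and large $n$,
\[
g_{ij}\ge\frac\gamma8\sqrt{q|Y_{ij}|}>\sqrt{n|Y_{ij}|}.
\]
List decoding then finds $P_w$ for the witness $w$ of $\varphi_i$, and each candidate can be checked. Thus, for a uniformly random $i$, decoding $Y_{i1},\dots,Y_{ir}$ solves $\varphi_i$ with probability at least $\gamma^2/32$.

\emph{Step 2: simulation without the witness.}
Since $v_i$ has no children, only its own infection time depends on $\varphi_i$. Replace that time in each cascade as follows. Use $0$ if $v_i$ is the source. If the source is an entry of a channel $e$ that is active for $\varphi_i$, use $t_e+\xi$, where $t_e$ is the infection time of the root and $\xi$ is a fresh delay. Otherwise use $\infty$.

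This is exact when the source is a follower or an entry of an inactive channel, and when the source is an entry that fails to infect its root. The source is an inner node or a hub with probability at most $\Lambda/B$. In the remaining case the true time is $t_u+\xi_{uv_i}$, where $u$ is the only parent of $v_i$ in $e$. By Lemma~\ref{lem:sync}, $0\le t_u-t_e\le\Lambda/B$ except with probability $1/B$. Because $f$ is nonincreasing, shifting a delay by $s$ changes its law by $\Pb(\xi\le s)\le s$ in total variation.

The replacement therefore changes the joint law of all the data by at most $3m\Lambda/B\le3/\Lambda$. For large $n$, we still solve $\varphi_i$ with probability at least $\gamma^2/64$.

\emph{Step 3: circuits for SAT.}
The index $i$, the sources, the times of all other nodes, the candidate times $t_e+\xi$ and the coins of $\mathcal A$ are jointly independent of $\varphi_i$. Fix them to their best values, and hard-wire as many of their bits as $\mathcal A$ can read. We obtain a circuit of size $B^{O(1)}$ that finds the witness of a formula drawn from $\mu$ with probability at least $\gamma^2/64$.

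Apply this repeatedly, each time with $\mu$ uniform on the formulas not yet solved. Since $|\mathcal U_n|\le2^n$, all are solved after $O(n/\gamma^2)$ rounds. So one circuit of size $B^{O(1)}$ finds the witness of every formula in $\mathcal U_n$.

Compose this circuit with the reduction of \citet{vv} and check the returned witness. Repeat polynomially many times and fix the coins, as in \citet{adleman}. This decides SAT on length $l$ with circuits of size $B^{O(1)}$, where $n=l^{O(1)}$. For the second choice of $B$ the size is polynomial in $l$. For the first it is $2^{O(l^{O(\nu)})}$, where $\nu$ can be chosen as small as we like. Each conclusion contradicts the corresponding assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(iii)]
Let $u$ be a parent of $v_i$, and let $e$ be the channel of the first kind that contains $u$. With probability at least $c_0/(2\Lambda)$, a cascade starts at an entry of $e$ and infects $u$. Then $t_u<t_{v_i}$, because $v_i$ has no other parent in $e$. So all edges into followers are $(d,c_0/(2\Lambda))$-visible, and there are at most $M/n$ other edges. Apply Theorem~\ref{thm:edges} with $\gamma=1/n$.
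\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For the delay laws considered here, hubs do not prevent inference from far fewer cascades than nodes. On connected undirected networks of bounded degeneracy with finite delays, $O(\sqrt N\log N)$ cascades give high accuracy in polynomial time, and for exponential delays the square root cannot be improved. Under a standard type of circuit assumption, the trade-off between accuracy and running time raised by \citet{multitree} is real on cascades generated by the model. Insisting on polynomial time can raise the number of cascades from polylogarithmic to about $\sqrt M$.

Several questions remain. Our analysis uses the jump of the hazard at zero, so it leaves out Rayleigh delays and power laws with a positive minimum delay. The computational gap is proved for specially built directed networks, and we do not know whether it occurs in undirected or random ones. A factor $\log^2N$ separates Corollary~\ref{cor:undirected} from Theorem~\ref{thm:lower}. Finally, our algorithm solves linear programs, and it would be useful to obtain its guarantees at the cost of a greedy method.

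\end{document}
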